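# Insurance prices for nonconcave quadratic problems of stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multistage stochastic programs with a quadratic objective and a non-random compact feasible set given by convex conditions on the squares of the decisions, such as a cube or its vertices. Fair insurance contracts of degree two reduce the dual bound to at most π/2 times the optimal value if the objective is non-negative on the whole space. For bilinear objectives the factor is Grothendieck's constant. Both factors are sharp when the horizon and the dimension are unrestricted. The factor π/2 cannot be lowered by contracts of any fixed degree.

## 1. Introduction

**1.** This paper concerns multistage stochastic programs whose objective is quadratic but not concave. We ask how well their information constraints can be removed by Lagrange terms that are polynomial in the decisions.

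For concave problems, under regularity assumptions, Rockafellar and Wets [20] and Evstigneev [9] showed that linear terms remove these constraints completely. Extensions are given in [11, 18]. Dynkin interpreted the terms as fair insurance (see [9, 10]): once the uncertainty is resolved, the insured decision maker finds that no other decisions would have paid more. Without concavity some regret remains, and its least expected value is the duality gap.

We take feasible sets such as cubes, their vertex sets and products of balls. For a non-negative quadratic objective the result is as follows. Linear contracts may leave an arbitrarily large relative regret. Quadratic contracts leave at most π/2 − 1 times the optimal value, whatever the horizon, the dimension and the probability law. Contracts of any higher fixed degree give *exactly the same* worst case.

We also show that quadratic contracts have the same worst-case behaviour as the semidefinite relaxation of deterministic problems. This identifies Grothendieck's constant as the sharp factor for bilinear objectives. The lower bounds hold although the dual problem maximizes exactly in every scenario.

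**2.** Duality gaps for linear terms were studied by Carøe and Schultz [4] and by Dentcheva and Römisch [7]. Unrestricted nonlinear terms close the gap [3, 21, 22], but the ideal terms are built from the unknown value functions. In practice one therefore uses a fixed family of basis functions [8]. The closest work is that of Cifuentes, Dey and Xu [6]. They attach multipliers to monomials in binary variables, prove exactness when all monomials are used, and estimate the intermediate levels for packing and covering problems. I know of no earlier sharp constants for a fixed degree k ≥ 2 in the multistage setting.

Several tools are borrowed. The upper bounds reduce to inequalities of Grothendieck [12] and Nesterov [17] through a rounding that does not anticipate the future; for such roundings see [16]. The main work lies in the lower bounds. Their use of subspace projections and of the invariance principle follows the hardness proofs of Briët, Regev and Saket [2] and of Raghavendra and Steurer [19]. In those papers a good solution is hard to compute. Here it must be hidden by the order in which information arrives, and no complexity hypothesis is involved.

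## 2. The results

**1.** Let $(\Omega,\mathcal F,P)$ be a probability space with σ-algebras $\mathcal F_1\subseteq\dots\subseteq\mathcal F_N\subseteq\mathcal F$. Write $E_t=E(\cdot\mid\mathcal F_t)$. The coordinate $a_i$ of a decision vector $a\in\mathbb R^n$ is chosen at stage $t(i)$, where $1\le t(1)\le\dots\le t(n)\le N$. Given a set $A$ and a utility $u(\omega,a)$, consider the following problem.

**(I)** Maximize $Eu(\omega,x(\omega))$ over all *programs*, that is, functions $x$ such that $x(\omega)\in A$ a.e. and $x_i$ is $\mathcal F_{t(i)}$-measurable for each $i$.

Let $V$ and $V_*$ be the supremum and infimum of $Eu(x)$ over programs. We use two conditions.

**(A)** $A=\{a:(a_1^2,\dots,a_n^2)\in S\}$, where $S\subset\mathbb R^n_+$ is non-random, non-empty, compact and convex.

**(B)** $u(\omega,\cdot)$ is a polynomial of degree at most two with integrable coefficients.

Condition (A) covers $[-1,1]^n$, $\{-1,1\}^n$, and products of Euclidean balls or spheres centred at the origin.

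For a monomial $\mu(a)$, let $t(\mu)$ be the last stage of a variable occurring in it. A *contract of degree $k$* is a function

$$s(\omega,a)=\sum_{1\le\deg\mu\le k}q_\mu(\omega)\mu(a),\qquad q_\mu\in L_1,\quad E_{t(\mu)}q_\mu=0 .$$

The *insurance price* $q_\mu$ is the compensation per unit of $\mu$, net of its fair fee. Dynkin's insurance is the case $k=1$. Put

$$V_k=\inf_s E\max_{a\in A}\,[u(\omega,a)+s(\omega,a)],\tag{1}$$

where $s$ runs over contracts of degree $k$. Every program has $Es(x)=0$, so $V\le V_{k+1}\le V_k$. The difference $V_k-V$ is the infimum of the expected regret of an insured optimal program.

**2.** For a quadratic form $Q(y)=\sum Q_{ij}y_iy_j$ on $\mathbb R^m$, let $\max Q$ and $\min Q$ be its extrema on $\{-1,1\}^m$. Put

$$\operatorname{sdp}Q=\max\Big\{\sum Q_{ij}\langle\nu_i,\nu_j\rangle:\ \nu_i\in\mathbb R^m,\ |\nu_i|=1\Big\}.$$

A form is *bilinear* if its variables split into two groups and each term contains one variable from each group. For a random form, the groups must be non-random.

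Grothendieck's constant $K_G$ is the least number such that $\operatorname{sdp}Q\le K_G\max Q$ for all bilinear forms. Let $\kappa$ be the least number such that $\operatorname{sdp}Q-\max Q\le\kappa(\max Q-\min Q)$ for all quadratic forms. Both are finite, by (FA1) below.

**Theorem 1.** *Under (A) and (B), the infimum in (1) is attained for $k=2$. Moreover:*

*(a) $V_2\le\frac\pi2V$ if $u(\omega,\cdot)\ge0$ on $\mathbb R^n$;*

*(b) $V_2\le K_GV$ if $u$ is bilinear;*

*(c) $V_2-V\le\kappa(V-V_*)$ in all cases.*

**3.** The remaining statements concern problems on finite probability spaces. Each holds both for $A=[-1,1]^n$ and for $A=\{-1,1\}^n$.

**Theorem 2.** *For every $\varepsilon>0$ there is a horizon $N$ with the following property. For every $k$ there is an $N$-stage problem, whose utility is a non-negative quadratic form, such that*

$$V_k\ge1-\varepsilon,\qquad V\le\frac2\pi+\varepsilon .$$

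Thus the best constant in (a) is π/2 for every degree $k\ge2$. The horizon does not depend on $k$, but the dimension does.

**Theorem 3.** *Let $Q$ be a quadratic form with values in $[\alpha,\beta]$ on $[-1,1]^m$, and let $\varepsilon>0$. There is a problem, whose utility is a quadratic form, such that*

$$\alpha-\varepsilon\le V_*\le V\le\beta+\varepsilon,\qquad V_2\ge V_3\ge\operatorname{sdp}Q-\varepsilon .$$

*The utility is non-negative if $Q$ is, and bilinear if $Q$ is. Consequently all three constants in Theorem 1 are best possible, even with $V_3$ in place of $V_2$.*

In both constructions, the coefficient of $a_ia_j$ is already known when the later of the two decisions is made.

**4.** Neither the degree of the contract nor that of the utility in Theorem 1 can be relaxed.

**Proposition 1.** *(i) For every $n$ there is a one-stage problem with a non-negative quadratic utility such that $V=n$ and $V_1\ge n^2$.*

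*(ii) For every $k$ and $\varepsilon>0$ there is a two-stage problem with a trilinear utility such that $V_k\ge1$ and $-\varepsilon\le V_*\le V\le\varepsilon$.*

I have not determined the best constants in (b) and (c) for $k\ge4$.

## 3. Lemmas from functional analysis and probability

**1.** The first three facts are quoted.

**(FA1)** (Grothendieck [12], Nesterov [17]; see also [1].) $K_G$ is finite. Every non-negative form satisfies $\operatorname{sdp}Q\le\frac\pi2\max Q$, and π/2 is best possible. Every form satisfies

$$\max Q\ge\tfrac2\pi\operatorname{sdp}Q-\left(1-\tfrac2\pi\right)\operatorname{sdp}(-Q).$$

Applying the last inequality to $Q$ and $-Q$ gives $\kappa\le(\pi-2)/(4-\pi)$.

**(FA2)** (Komlós [14].) An $L_1$-bounded sequence of random vectors has a subsequence whose arithmetic means converge a.e. to an integrable limit.

**(FA3)** (Invariance principle; Mossel, O'Donnell and Oleszkiewicz [15, Section 3].) Let $\xi,\zeta$ be random vectors of the same dimension, with mean zero, identity covariance and finite third moments. Consider polynomials $Y$ in any number of vector arguments that are affine in each argument. The *influence* of an argument is the sum of the squared coefficients of the terms containing it. For every $r$ and $\varepsilon>0$ there is $\delta>0$ such that

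$$\big|\,E|Y(\xi_1,\xi_2,\dots)|-E|Y(\zeta_1,\zeta_2,\dots)|\,\big|\le\varepsilon$$

whenever $\deg Y\le r$, the squared coefficients sum to at most 1, and all influences are at most $\delta$. Here $\xi_i$ and $\zeta_i$ are independent copies of $\xi$ and $\zeta$.

**2.** The next two facts are standard; compare [13] and [5].

**(FA4)** Let $\ell$ be a prime, $\Gamma=\mathbb Z/\ell\mathbb Z$, $k\ge1$ and $\delta>0$. There are a finite set $I$ and a subgroup $C\subset\Gamma^I$, containing the constants, with the following properties.

(i) The values of a uniform $h\in C$ at any $k$ or fewer distinct points are independent and uniform.

(ii) Let $\varphi_z:\Gamma\to[-1,1]$, $z\in I$, be fixed functions with means $\bar\varphi_z$. If $r$ is uniform on $\Gamma^I$, then

$$E\max_{\lambda\in C}\Big|\frac1{|I|}\sum_{z\in I}\big[\varphi_z(\lambda(z)+r(z))-\bar\varphi_z\big]\Big|\le\delta .$$

*Proof.* Let $I$ be a large finite field of characteristic $\ell$. Let $C$ consist of the functions $z\mapsto\operatorname{Tr}f(z)$, where $f$ is a polynomial over $I$ of degree less than $k$. Interpolation gives (i). For fixed $\lambda$ the summands in (ii) are independent and centred. Since $|C|\le|I|^k$, Hoeffding's lemma bounds the expectation by $(2\ln(2|I|^k)/|I|)^{1/2}$, which tends to zero. ∎

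**(FA5)** Let $f_1,\dots,f_M$ lie in the unit ball of a Hilbert space. Put $w_1=0$ and $w_{j+1}=(f_1+\dots+f_j)/j$. Then

$$\|w_{M+1}\|^2\le\frac1M\sum_{j=1}^M\big(2\langle w_j,f_j\rangle-\|w_j\|^2\big)+\frac{4(1+\ln M)}M .$$

*Proof.* Sum the identities

$$j\|w_{j+1}\|^2-(j-1)\|w_j\|^2=2\langle w_j,f_j\rangle-\|w_j\|^2+\|f_j-w_j\|^2/j.\qquad∎$$

**3.** Fix $0<p<1/4$ and put $c=1/(1-2p)$. A *sparse sign* is a random variable equal to $\pm1$ with probability $p/2$ each, and to 0 otherwise. Call a symmetric random variable $Z$ with finitely many values *regular* if

$$E\cos sZ\ge\exp(-cs^2EZ^2/2)\qquad(|s|\le1/p).$$

**(FA6)** (i) A sum of independent regular variables is regular.

(ii) Let $T$ be regular and independent of a sparse sign $\eta$. Then $w\eta+1_{\{\eta=0\}}T$ is regular, provided that $|w|\le p^2$ or $T=0$.

(iii) If $Z$ is regular, then $E|Z|\le(2c/\pi)^{1/2}(EZ^2)^{1/2}+2p$.

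*Proof.* Characteristic functions multiply, which gives (i).

The variable in (ii) has variance $pw^2+(1-p)ET^2$ and characteristic function $p\cos sw+(1-p)E\cos sT$. Note that $1-z\ge e^{-cz}$ for $0\le z\le2p$. If $T=0$, apply this with $z=p(1-\cos sw)\le ps^2w^2/2$. If $|w|\le p^2$, it gives $\cos sw\ge\exp(-cs^2w^2/2)$, and convexity of the exponential finishes the argument.

For (iii), use

$$E|Z|=\frac2\pi\int_0^\infty(1-E\cos sZ)\,s^{-2}ds.$$

On $[0,1/p]$, compare with a Gaussian variable of variance $cEZ^2$. The remaining part contributes at most $4p/\pi$. ∎

## 4. Proofs of the results

### 1. Proof of Theorem 1

*1st step: the infimum is attained.* Order the monomials of degrees 1 and 2 by stage. Discard each one that coincides on $A$ with an affine function of its predecessors. On $A$, any contract equals a contract in the remaining monomials plus a term of mean zero that does not depend on $a$. So $V_2$ is unchanged.

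Let $z(a)$ be the vector of remaining monomials. The convex hull of $z(A)$ contains a ball, with centre $z^\circ$ and radius $\delta>0$, say. Therefore

$$\max_a[u+q\cdot z(a)]\ge q\cdot z^\circ+\delta|q|-\max_a|u| .$$

Since $Eq=0$, there is an $L_1$-bounded sequence $(q^j,g^j)$ in which the $q^j$ are insurance prices, $g^j\ge u+q^j\cdot z$ on $A$, and $Eg^j\to V_2$. These properties survive passage to arithmetic means.

Let $E_{N+1}$ be the identity. By (FA2) we may assume that $E_t(q^j,g^j)$ converges a.e. to an integrable limit $(q^{(t)},g^{(t)})$ for every $t\le N+1$. Put $\Delta_tq=q^{(t)}-E_tq^{(t+1)}$, and define $\Delta_tg$ likewise. The conditional Fatou lemma, applied to $E_{t+1}[g^j-u(a)-q^j\cdot z(a)]\ge0$, gives $\Delta_tq\cdot z(a)\le\Delta_tg$. Hence

$$q=q^{(N+1)}+\sum_{t\le N}\Delta_tq,\qquad g=g^{(N+1)}+\sum_{t\le N}\Delta_tg$$

satisfy $g\ge u+q\cdot z$ a.e., first on a countable dense subset of $A$ and then on all of $A$.

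We have $q_\mu^{(t)}=0$ for $t\le t(\mu)$, so telescoping gives $E_{t(\mu)}q_\mu=0$. Also $E_1g^j\ge E_1u(a)$ for fixed $a$, so Fatou's lemma gives $Eg=Eg^{(1)}\le V_2$. Thus $q$ attains the infimum.

*2nd step: the dual description.* Put $a_0=1$ and $t(0)=1$, and write $u=\sum_{i,j=0}^nU_{ij}(\omega)a_ia_j$ with $U$ symmetric. Let $\mathcal Y$ be the set of measurable matrices $Y(\omega)$ with values in the convex hull of $\{(a_ia_j):a\in A\}$. This set is convex and weak* compact in $L_\infty$.

Replace each $a_ia_j$ in $u+s$ by $Y_{ij}$. The expectation in (1) is then the maximum over $\mathcal Y$ of a weak* continuous linear functional. For fixed $Y$, the infimum over contracts of the contribution of $s$ is 0 if every $Y_{ij}$ is $\mathcal F_{\max(t(i),t(j))}$-measurable, and $-\infty$ otherwise. By the minimax theorem, some $Y$ with this measurability satisfies

$$V_2=E\sum U_{ij}Y_{ij}.$$

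*3rd step: reduction to a deterministic form.* The matrix $Y$ is positive semidefinite, $Y_{00}=1$, and $(Y_{11},\dots,Y_{nn})\in S$. Cholesky's procedure gives $Y_{ij}=\rho_i\rho_j\langle\nu_i,\nu_j\rangle$, where $\rho_i=Y_{ii}^{1/2}$ and the $\nu_i\in\mathbb R^{n+1}$ are unit vectors. The vector $\nu_i$ is a Borel function of the entries with indices at most $i$, so it is $\mathcal F_{t(i)}$-measurable. The vector $\nu_0$ is constant.

Let $\nu_i'$ be the first nearest point to $\nu_i$ in a finite $\varepsilon$-net of the sphere. Introduce a variable $y_{i,\nu}$ for each $i$ and each point $\nu$ of the net, and put

$$Q(y)=E\sum U_{ij}\rho_i\rho_j\,y_{i,\nu_i'}\,y_{j,\nu_j'} .$$

Substituting the vector $\nu$ for $y_{i,\nu}$ shows that $\operatorname{sdp}Q\ge V_2-O(\varepsilon)$.

For any sign vector $y$, the functions $x_i=\rho_iy_{i,\nu_i'}y_{0,\nu_0'}$ form a program, by (A), and $Eu(x)=Q(y)$. Thus $V_*\le\min Q\le\max Q\le V$. In case (a), $U$ and hence $Q$ are positive semidefinite. In case (b), $Q$ is bilinear. Apply (FA1) and the definitions of $K_G$ and $\kappa$, and let $\varepsilon\to0$. ∎

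### 2. A test for lower bounds

Let $X$ be an $A$-valued random vector on an extension of $\Omega$. Suppose that

$$E(\mu(X)\mid\mathcal F)\ \text{ is }\mathcal F_{t(\mu)}\text{-measurable whenever }1\le\deg\mu\le k.\tag{2}$$

Then $Es(X)=0$ for every contract of degree $k$, and so

$$V_k\ge Eu(X).\tag{3}$$

Such an $X$ may use the future, provided that its moments of degree at most $k$ do not show it.

### 3. Proof of Theorem 2

The utility will reward agreement between decisions on $K$ different time scales. With foresight, the $K$ components can be fitted together into a function of modulus almost 1. For a program they behave like independent summands, and (FA6) applies.

*1st step: construction.* Fix $0<p<1/4$. Choose $K$, and then $M$, so that

$$(1-p)^K\le p,\qquad 4K(1+\ln M)/M\le p .$$

Put $N=M^K$, $p_i=p(1-p)^{i-1}$ and $\delta=p^2/K^2$. Choose a prime $\ell$ with $\delta\ell\ge1/(p_Kp^4)$. Given $k$, take $\Gamma,I,C$ from (FA4).

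Consider words $v$ of length $|v|\le K$ in the letters $1,\dots,M$. Write $v|i$ for the prefix of length $i$. The stages $t$ are the words of length $K$, in lexicographic order. The random situation is $\omega=(r_v)$, where the $r_v\in\Gamma^I$, indexed by non-empty words, are independent and uniform. The variable $r_v$ is revealed at the first stage that begins with $v$.

An *address of level $i$*, where $1\le i\le K$, is an element

$$\alpha=(\lambda_1,\dots,\lambda_{i-1};b)\in C^{i-1}\times\Gamma .$$

Let $\Theta$ be the finite probability space of pairs $(y,\eta)$. Here $y=(y^1,\dots,y^K)$, each $y^i=(y^i_1,\dots,y^i_M)$ is uniform on $I^M$, and $\eta$ assigns a sparse sign $\eta(\alpha)$ to each address. All these variables are independent.

A decision at stage $t$ is a function $a_t:\Theta\to[-1,1]$, so $n=N|\Theta|$. The space $\Theta$ serves only to index and weight the coordinates. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $L_2(\Theta)$ and $L_1(\Theta)$.

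For a word $v=(j_1,\dots,j_{i-1})$ and an address $\alpha=(\lambda_1,\dots,\lambda_{i-1};b)$, put

$$e_{v,\alpha}=\eta(\alpha)\prod_{l<i}1\{\eta(\lambda_1,\dots,\lambda_{l-1};b_l)=0\},\qquad b_l=(\lambda_l+r_{v|l})(y^l_{j_l}).\tag{4}$$

Let $L_v$ be the space of sums $\sum_\alpha w_\alpha(y)e_{v,\alpha}$ over addresses of level $i$, subject to the following restriction:

$$w_\alpha\text{ depends only on }y^1,\dots,y^i,\text{ and not on the entries }y^l_{j_l},\ l<i.\tag{5}$$

Let $P_v$ be the orthogonal projection onto $L_v$.

Fix $y$ and a stage $t$. The functions $e_{t|i-1,\alpha}$, over all levels $i$ and addresses $\alpha$ of level $i$, are orthogonal with respect to $\eta$ and have squared norms $p_i$. Indeed, given the set of zeros of $\eta$, the other values are independent fair signs. In particular, the spaces $L_{t|0},\dots,L_{t|K-1}$ are mutually orthogonal.

To find the coefficients of $P_vf$, one takes the Fourier coefficients of $f$ for fixed $y$ and averages them over the entries forbidden by (5). Bessel's and Jensen's inequalities therefore give, when $|f|\le1$,

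$$p_i\sum_\alpha w_\alpha(y)^2\le1\quad\text{for every }y.\tag{6}$$

Let $a_v$ be the mean of $a_t$ over the stages beginning with $v$. Define the non-negative quadratic form

$$u(\omega,a)=\sum_{|v|<K}M^{-|v|}\,\|P_va_v\|^2 .$$

*2nd step: $V_k\ge1-p$.* Take independent uniform $h_v\in C$, independent of $\omega$, and put $g_v=h_v+r_v$. For a stage $t=(j_1,\dots,j_K)$, a level $i$ and $v=t|i-1$, define

$$b_i=\sum_{j=1}^Mg_{vj}(y^i_j),\qquad \lambda_i=h_{t|i}+\sum_{j\ne j_i}g_{vj}(y^i_j),\qquad \alpha_i=(\lambda_1,\dots,\lambda_{i-1};b_i).$$

The sum in $\lambda_i$ is added as a constant function on $I$, so $\lambda_i\in C$. Moreover $(\lambda_i+r_{t|i})(y^i_{j_i})=b_i$. By (4), the function

$$X_t=\sum_{i=1}^Ke_{t|i-1,\alpha_i}$$

equals the first non-zero number among $\eta(\alpha_1),\dots,\eta(\alpha_K)$, or 0 if there is none. Thus $|X_t|\le1$.

The address $\alpha_i$ depends on $t$ only through $v=t|i-1$, and on $y$ only as (5) allows. So the $i$-th summand lies in $L_v$, has squared norm $p_i$, and is the same for all stages beginning with $v$. It equals $P_vX_v$. Hence

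$$u(X)=p_1+\dots+p_K\ge1-p .$$

To check (2), fix a stage $t$ and at most $k$ coordinates $X_{t'}(y,\eta)$ with $t'\le t$. Suppose $r_v$ has not been revealed by stage $t$. Then $v$ is not a prefix of any such $t'$. Each chosen coordinate therefore involves $(h_v,r_v)$ at most through the value of $g_v$ at one point of $I$, and that point is determined by $y$. By (FA4)(i), the joint law of these values given $\omega$ does not depend on $r_v$. Since the $h_v$ are independent, the conditional law of the chosen coordinates depends only on the revealed variables. This proves (2).

Replace the zero coordinates of $X$ by independent fair signs. The preceding property is preserved, and $Eu(X)$ does not decrease, because $u$ is convex. By (3), $V_k\ge1-p$ for both choices of $A$.

*3rd step: comparison with past decisions.* Let $x$ be any program. For $|v|<K$, put $W_{v1}=0$ and

$$W_{vj}=P_v\,\frac{x_{v1}+\dots+x_{v(j-1)}}{j-1}\quad(j>1),\qquad Z_t=\sum_{i=1}^KW_{t|i}.$$

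Apply (FA5) to $f_j=P_vx_{vj}$ and sum over $v$ with weights $M^{-|v|}$. Using the orthogonality of the levels and $|x_t|\le1$, we obtain

$$u(x)\le\frac1N\sum_t\big(2\langle Z_t,x_t\rangle-\|Z_t\|^2\big)+p\le\frac1N\sum_t\big(2\|Z_t\|_1-\|Z_t\|^2\big)+p.\tag{7}$$

The coefficients of $W_{t|i}$ satisfy (6). They are determined by $r_{t|1},\dots,r_{t|i-1}$ and by decisions made before $r_{t|i}$ is revealed. Hence *they are independent of $r_{t|i}$*. This is the only use of the information constraints.

*4th step: deletion of a small part.* Fix $t=(j_1,\dots,j_K)$. Write $Z=Z_t$, and let $w_\alpha(y)$ be its coefficients at all levels. Let $B_i(y)$ be the set of $b\in\Gamma$ such that $|w_\alpha(y)|>p^2$ for some address $\alpha$ of level $i$ ending in $b$. By (6),

$$|B_i(y)|\le1/(p_Kp^4)\le\delta\ell .$$

For each $y$, delete from $Z$ every term whose address $(\lambda_1,\dots,\lambda_{i'-1};b)$ satisfies

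$$(\lambda_i+r_{t|i})(y^i_{j_i})\in B_i(y)\tag{8}$$

for some $i<i'$. Call the result $Z'$. Orthogonality gives $\|Z'\|\le\|Z\|$.

To estimate the deleted part, fix $i<i'$ and all entries of $y$ except $z=y^i_{j_i}$. By (5), the coefficients of level $i'$ do not depend on $z$. By (6), the squared norm of the terms of level $i'$ satisfying (8), averaged over $z$, is at most

$$\max_{\lambda\in C}\frac1{|I|}\,\#\{z\in I:\lambda(z)+r_{t|i}(z)\in B_i(y)\}.$$

The sets $B_i(y)$ vary with $z$, but their whole family is independent of $r_{t|i}$. By (FA4)(ii), this maximum has expectation at most $2\delta$. Summing over the pairs $i<i'$ gives

$$E\|Z-Z'\|^2\le K^2\delta=p^2.\tag{9}$$

*5th step: the remainder is regular.* Fix $\omega$ and $y$, and let $w'_\alpha$ be the coefficients of $Z'$. For strings $\Lambda\in C^K$ put $T_\Lambda=0$. For $\Lambda\in C^{i-1}$, $i=K,\dots,1$, put

$$T_\Lambda=\sum_{b\in\Gamma}\Big[w'_{(\Lambda;b)}\,\eta(\Lambda;b)+1\{\eta(\Lambda;b)=0\}\sum_{\lambda:\ (\lambda+r_{t|i})(y^i_{j_i})=b}T_{\Lambda\lambda}\Big].$$

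By (4), $Z'=T_\varnothing$. All the variables $\eta(\Lambda;b)$ and $T_{\Lambda\lambda}$ on the right are independent, since they involve disjoint sets of addresses. If $|w'_{(\Lambda;b)}|>p^2$, then $b\in B_i(y)$, and the inner sum vanishes by the deletion rule. Backward induction with (FA6)(i) and (ii) shows that $Z'$ is regular as a function of $\eta$.

Apply (FA6)(iii) and average over $y$. This gives $\|Z'\|_1\le(2c/\pi)^{1/2}\|Z\|+2p$, and hence

$$2\|Z\|_1-\|Z\|^2\le\frac{2c}\pi+4p+2\|Z-Z'\| .$$

Together with (7) and (9), this yields

$$V\le\frac2{\pi(1-2p)}+7p .$$

The number $p$ is arbitrary, and $N$ depends only on $p$. ∎

### 4. Proof of Theorem 3

It suffices to obtain the estimates with a constant multiple of $\varepsilon$, the constant depending only on $Q$. We shall transform the decisions linearly into functions on a Gaussian space. For a program these functions will be nearly bounded by 1. With foresight they can be linear, with variance nearly 1.

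*1st step: construction.* Assume $\varepsilon<1$. Put $\rho=1-\varepsilon$, and choose integers $r\ge1$ and $N$ with $\rho^r\le\varepsilon$ and $N\ge\varepsilon^{-2}$. Put $d_N=1$, $d_{t-1}=n_td_t$ and $d=d_0$. Each $n_t$ is a power of 2, to be chosen large after $d_t$ is known.

We construct random orthonormal bases $B_0,\dots,B_N$ of $\mathbb R^d$, with $B_t$ divided into blocks of size $d_t$. The basis $B_0$ is the standard one. To obtain $B_t$, arrange each block of $B_{t-1}$ as an array $e_{ij}$, with $i\le n_t$ and $j\le d_t$. Replace it by the $n_t$ blocks

$$\Big\{\,n_t^{-1/2}\sum_iH_{li}\sigma_ie_{ij}:\ j\le d_t\Big\},\qquad l=1,\dots,n_t.\tag{10}$$

Here $H$ is a Hadamard matrix, and the $\sigma_i$ are independent fair signs, drawn afresh for each block. Let $\mathcal F_t$ be generated by the signs of the first $t$ steps, with $\mathcal F_0$ trivial.

Let $\Theta_t$ be the finite probability space of coordinate vectors $\tau\in\mathbb R^d$ whose blocks are independent. Each block has a single non-zero entry $\pm d_t^{1/2}$, with uniform position and sign. A block then has mean zero and identity covariance.

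Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $\mathcal P\subset L_2(\gamma)$ be the space of polynomials of degree at most $r$. Define $J_t:\mathcal P\to L_2(\Theta_t)$ as follows. Expand a polynomial in Hermite products of the coordinates in $B_t$, discard the products of degree at least 2 in some block, and evaluate the rest at $\tau$. The retained monomials are orthonormal in both spaces. Thus $\|J_t\|\le1$, and $J_t^*J_t$ fixes linear functions.

A decision at stage $t$ consists of $m$ functions $a_{t,i}:\Theta_t\to[-1,1]$. Let $T_\rho$ be the Ornstein–Uhlenbeck operator. It multiplies the Hermite component of degree $j$ by $\rho^j$ and preserves the bound $|F|\le1$. Put

$$F_i=T_\rho\Big(\frac1N\sum_tJ_t^*a_{t,i}\Big),\qquad u(\omega,a)=E_G\,Q\big(F_1(G\nu_1),\dots,F_m(G\nu_m)\big).$$

Here the unit vectors $\nu_i$ attain $\operatorname{sdp}Q$, and $E_G$ is the mean over a $d\times m$ matrix $G$ of independent standard Gaussian entries. Each $G\nu_i$ has law $\gamma$. The form $u$ inherits non-negativity and bilinearity from $Q$.

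*2nd step: the bound for $V_3$.* Given $\omega$, choose $g$ uniformly among the vectors of $B_N$ and their negatives. Backward induction in (10) shows that the coordinates of $g$ in $B_t$ vanish outside one block and equal $\pm d_t^{-1/2}$ inside it. Write $B_t\tau$ for the vector with coordinates $\tau$ in $B_t$. Then

$$X_{t,i}(\tau)=\langle g,B_t\tau\rangle\in\{-1,1\}.$$

The conditional moments of $X$ of odd degree vanish. Those of degree 2 equal $\langle B_t\tau,B_{t'}\tau'\rangle/d$, which is $\mathcal F_{\max(t,t')}$-measurable. So (2) holds for $k=3$. For these decisions $F_i=\rho\langle g,\cdot\rangle$, and (3) gives $V_3\ge\rho^2\operatorname{sdp}Q$.

*3rd step: the choice of $n_t$.* We claim that, for large $n_t$, every fixed $Y\in\mathcal P$ satisfies

$$E_{t-1}\|J_tY\|_1\le\|Y\|_1+2\varepsilon\|Y\|_2 .\tag{11}$$

Assume $\|Y\|_2=1$. Let $\xi$ be the vector of normalized Hermite products of degrees $1,\dots,r$ in $d_t$ Gaussian variables. Form $\zeta$ by replacing the entries of degree 1 by a block of $\tau$, and the other entries by independent fair signs. Take $\delta$ from (FA3). It depends only on $d_t$, $r$ and $\varepsilon$.

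The polynomial $Y$ is affine in each of a family of independent copies of $\xi$, one for each block of $B_t$. Also, $J_tY$ is the conditional mean of $Y(\zeta_1,\zeta_2,\dots)$ given $\tau$. So (FA3) and Jensen's inequality give $\|J_tY\|_1\le\|Y\|_1+\varepsilon$ whenever all influences are at most $\delta$.

The influence of a block is at most the sum of $\|\partial_eY\|_2^2$ over its vectors $e$. For a block $(e_{ij})$ of $B_{t-1}$, define the positive semidefinite matrix

$$R_{ii'}=\sum_j\langle\partial_{e_{ij}}Y,\partial_{e_{i'j}}Y\rangle .$$

The traces of these matrices sum to $\|\nabla Y\|_2^2\le r$. The $l$-th new block in (10) has influence at most $s^\top Rs/n_t$, where the $s_i=H_{li}\sigma_i$ are independent fair signs. Since $E_{t-1}(s^\top Rs)^2\le3(\operatorname{tr}R)^2$, the sum of the squared influences has conditional mean at most $3r^2/n_t$.

Choose $n_t\ge3r^2/(\varepsilon\delta^2)$. Then the conditional probability that some influence exceeds $\delta$ is at most $\varepsilon$. Since $\|J_tY\|_1\le1$ always, (11) follows.

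*4th step: the values of programs.* Let $\mathcal C$ be the orthogonal projection onto $\mathcal P$ of the set $\{F:|F|\le1\}$. It is compact and convex, with support function $Y\mapsto\|Y\|_1$.

For a program $x$, put $f_t=J_t^*x_{t,i}$. By (11),

$$\langle E_{t-1}f_t,Y\rangle\le\|Y\|_1+2\varepsilon\|Y\|_2\qquad(Y\in\mathcal P).$$

Thus $E_{t-1}f_t$ lies within $2\varepsilon$ of $\mathcal C$. The martingale differences $f_t-E_{t-1}f_t$ have second moments at most 1. Hence the expected distance from $N^{-1}\sum f_t$ to $\mathcal C$ is at most $2\varepsilon+N^{-1/2}\le3\varepsilon$.

After applying $T_\rho$, the omitted Hermite components have norm at most $\rho^r\le\varepsilon$. We obtain random functions $F_i'$ with $|F_i'|\le1$ and $E\|F_i-F_i'\|_2\le4\varepsilon$. Both $F_i$ and $F_i'$ have norm at most 1. Replacing $F_i$ by $F_i'$ therefore changes $Eu(x)$ by at most $8\varepsilon\sum|Q_{ij}|$, and it gives a number in $[\alpha,\beta]$. This proves the estimates.

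Finally, a non-negative or bilinear form attains its maximum over the cube at a vertex. In the definition of $\kappa$ we may delete the diagonal of $Q$, after which both extrema over the cube are attained at vertices. Taking $Q$ nearly extremal for $\pi/2$, $K_G$ or $\kappa$ proves the last assertion. ∎

### 5. Proof of Proposition 1

(i) Let $\mathcal F_1$ be trivial, let $\omega$ be uniform on $\{-1,1\}^n$, and put $u=\langle\omega,a\rangle^2$. Then $Eu(a)=|a|^2$, so $V=n$. The vector $X=\pm\omega$, with an independent fair sign, satisfies (2) for $k=1$. Hence $V_1\ge n^2$.

(ii) Use (FA4) with $\ell=2$ and $\delta=\varepsilon$. Let $\mathcal F_1$ be trivial, and let a uniform $r\in\Gamma^I$ be revealed at stage 2. The first decision is $a\in[-1,1]^I$. The second is a pair of functions $f,f':\{-1,1\}^C\to[-1,1]$. Let $\hat f(\lambda)$ be the mean of $f$ times the coordinate function indexed by $\lambda$. Put

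$$u=\sum_{\lambda\in C}\hat f(\lambda)\hat f'(\lambda)\,\frac1{|I|}\sum_{z\in I}a_z(-1)^{\lambda(z)+r(z)} .$$

Bessel's inequality gives $\sum|\hat f(\lambda)\hat f'(\lambda)|\le1$. So (FA4)(ii) gives $|Eu(x)|\le\varepsilon$ for every program.

Now take $h$ uniform in $C$, put $a_z=(-1)^{h(z)+r(z)}$, and let both $f$ and $f'$ be the coordinate function indexed by $h$. Then $u=1$. Condition (2) holds for monomials of the first stage by (FA4)(i), and for all others because $\mathcal F_2=\mathcal F$. Hence $V_k\ge1$. ∎

## References

1. N. Alon, A. Naor, Approximating the cut-norm via Grothendieck's inequality, *SIAM J. Comput.* 35 (2006).
2. J. Briët, O. Regev, R. Saket, Tight hardness of the non-commutative Grothendieck problem, *Theory Comput.* 13 (2017).
3. D. B. Brown, J. E. Smith, P. Sun, Information relaxations and duality in stochastic dynamic programs, *Oper. Res.* 58 (2010).
4. C. C. Carøe, R. Schultz, Dual decomposition in stochastic integer programming, *Oper. Res. Lett.* 24 (1999).
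5. N. Cesa-Bianchi, G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.
6. D. Cifuentes, S. S. Dey, J. Xu, Lagrangian dual for integer optimization with zero duality gap that admits decomposition, arXiv:2411.12085.
7. D. Dentcheva, W. Römisch, Duality gaps in nonconvex stochastic optimization, *Math. Program.* 101 (2004).
8. V. V. Desai, V. F. Farias, C. C. Moallemi, Pathwise optimization for optimal stopping problems, *Management Sci.* 58 (2012).
9. I. V. Evstigneev, Lagrange multipliers for the problems of stochastic programming, *Lecture Notes in Econom. and Math. Systems* 133, Springer, 1976.
10. I. V. Evstigneev, W. K. Klein Haneveld, L. J. Mirman, Robust insurance mechanisms and the shadow prices of information constraints, *J. Appl. Math. Decis. Sci.* 3 (1999), 85–128.
11. I. V. Evstigneev, M. J. Vanaei, M. V. Zhitlukhin, Team problems and stochastic programming, arXiv:2509.17222.
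12. A. Grothendieck, Résumé de la théorie métrique des produits tensoriels topologiques, *Bol. Soc. Mat. São Paulo* 8 (1953).
13. A. Joffe, On a set of almost deterministic k-independent random variables, *Ann. Probab.* 2 (1974).
14. J. Komlós, A generalization of a problem of Steinhaus, *Acta Math. Acad. Sci. Hungar.* 18 (1967).
15. E. Mossel, R. O'Donnell, K. Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, *Ann. of Math.* 171 (2010).
16. J. Naor, A. Srinivasan, D. Wajc, Online dependent rounding schemes for bipartite matchings, with applications, arXiv:2301.08680.
17. Yu. Nesterov, Semidefinite relaxation and nonconvex quadratic optimization, *Optim. Methods Softw.* 9 (1998).
18. T. Pennanen, A.-P. Perkkiö, Dual solutions in convex stochastic optimization, arXiv:2205.15825.
19. P. Raghavendra, D. Steurer, Towards computing the Grothendieck constant, *Proc. SODA*, 2009.
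20. R. T. Rockafellar, R. J.-B. Wets, Nonanticipativity and L¹-martingales in stochastic optimization problems, *Math. Programming Stud.* 6 (1976).
21. L. C. G. Rogers, Pathwise stochastic optimal control, *SIAM J. Control Optim.* 46 (2007).
22. P. Zhang, R. Jiang, Generalized dual decomposition, arXiv:2605.14273.
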